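# BLOCS: A Deterministic and Differentiable Approximation Scheme for Expected Longest Common Subsequence

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequence-level training maximizes the expectation of a discrete reward. Policy-gradient methods estimate this expectation by sampling. Continuous relaxations such as CALCS avoid sampling, but their analysis requires nearly deterministic output distributions. We show that the longest common subsequence (LCS) reward requires neither sampling nor peaked distributions. For every fixed $\varepsilon>0$, we construct a smooth lower bound on the expected LCS that is within a factor $1-\varepsilon$ of it for every decoder with independent positions. Its value and gradient can be computed in deterministic polynomial time. The same holds for all finite-state decoders of bounded mixing time, including CTC. For arbitrary lattices, we give a deterministic quasi-polynomial scheme with additive error. We also show that exact evaluation is #P-hard, and that a deterministic fully polynomial scheme would derandomize, in quasi-polynomial time, the estimation of acceptance probabilities of nondeterministic automata.

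## 1 Introduction

Text generators are usually trained one token at a time and evaluated on whole sequences. A standard remedy is to maximize the expected evaluation score of the output (Ranzato et al., 2016). This expectation ranges over exponentially many strings, so its gradient is estimated by sampling (Williams, 1992), which introduces variance.

Yavuz et al. (2018) proposed a deterministic alternative for LCS, the quantity underlying ROUGE-L. Their objective, CALCS, runs the LCS dynamic program with token probabilities in place of equality tests. Its error analysis is informative when the output distributions are sharply peaked. Away from that regime, CALCS can be far from the expected reward. Suppose the reference consists of $m$ copies of one token and a single output position produces that token with probability $p$. Then the expected LCS is $p$, while CALCS returns $1-(1-p)^m$.

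This leaves open the question behind their proposal. *Can a deterministic, differentiable and polynomial-time objective track the expected LCS however uncertain the decoder is?* Even without differentiability, and even for independent output positions, we know of no earlier deterministic polynomial-time algorithm that achieves a constant factor. For the closely related expected edit distance, the known algorithms with guarantees are either exponential or randomized (Calvo-Zaragoza et al., 2016).

We answer the question positively. Let $N$ be the total length of the reference and the output. For finite-state decoders of mixing time at most $\tau$, we define a smooth objective BLOCS with

$$(1-\varepsilon)\,\mathbb E[\mathrm{LCS}]\ \le\ \mathrm{BLOCS}\ \le\ \mathbb E[\mathrm{LCS}].$$

We compute its value and gradient deterministically in time $N^{O(\tau/\varepsilon^2)}$, up to a polynomial in the input size and the inverse numerical precision (Theorem 2). Independent positions correspond to $\tau=1$. No assumption is made on the vocabulary, the reference, or the size of the expected reward.

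The proof has two parts. First, expectation and maximization over alignments can be exchanged, with small relative loss, on blocks containing $K=O(\tau\varepsilon^{-2}\log N)$ matches. Evaluating such a block directly takes up to $m^K$ states, which is superpolynomial. Second, the future of the LCS dynamic program tests its current state only through orthants in $K$ dimensions. This lets us compress the distribution of states after every token and evaluate a block in time $2^{O(K)}\mathrm{poly}(N)$.

The results are theoretical. The exponents are large, and we report no experiments.

## 2 Blockwise Approximation of Expected Longest Common Subsequence

Fix a reference $\mathbf y=(y_1,\dots,y_m)$. We write $\mathrm{LCS}(u,v)$ for the length of a longest common subsequence. An *alignment* is a sequence of index pairs that increases strictly in both coordinates.

**Definition 1.** *A finite-state decoder of length $n$ is a Markov chain $H_0,\dots,H_n$ on $\{1,\dots,S\}$, with fixed $H_0$ and transition matrices $P_1,\dots,P_n$, together with output maps $e_1,\dots,e_n$. Its output is $\mathbf Z=(Z_1,\dots,Z_n)$, where $Z_j=e_j(H_j)$ is a token or a blank. Blanks match nothing. For a positive integer $\tau$, the decoder has mixing time at most $\tau$ if any two rows of any product $P_{j+1}\cdots P_{j+\tau}$ are within total variation distance $1/4$.*

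By submultiplicativity of the contraction coefficient, two rows of a product of $t$ consecutive matrices are then within distance

$$4^{-\lfloor t/\tau\rfloor}. \tag{1}$$

A *product decoder* draws its tokens independently from distributions $p_1,\dots,p_n$. This table is the input that CALCS takes, and it has $\tau=1$. Throughout,

$$L=\mathrm{LCS}(\mathbf y,\mathbf Z),\qquad \ell=\mathbb E L,\qquad N=m+n.$$

For algorithmic statements, the transition probabilities are rationals given in binary.

### 2.1 BLOCS

The dynamic program of CALCS advances one cell at a time. Ours advances one rectangle at a time and credits each rectangle with its true expected reward, capped at a level $K\ge1$.

For $0\le i<i'\le m$ and $0\le j<j'\le n$, let $R=(i,i']\times(j,j']$ and define

$$L_R=\mathrm{LCS}(y_{i+1}\cdots y_{i'},\,Z_{j+1}\cdots Z_{j'}),\qquad X_R=\min(L_R,K),\qquad w(R)=\mathbb E X_R.$$

We regard the *block weight* $w(R)$ as the polynomial $\sum_h X_R(h)\prod_{t=1}^nP_t(h_{t-1},h_t)$, where $h$ ranges over state paths. Let $R_0=(0,m]\times(0,n]$.

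A *staircase* $C$ is a sequence of corners from $(0,0)$ to $(m,n)$ that increases strictly in both coordinates. We identify it with the rectangles between consecutive corners. The set $\mathcal C$ of staircases has at most $2^N$ elements. Put

$$W_C=\sum_{R\in C}w(R),\qquad W=\max_{C\in\mathcal C}W_C.$$

**Definition 2.** *For integers $K\ge1$ and $r\ge2$,*

$$\mathrm{BLOCS}=\Big(\frac1{|\mathcal C|}\sum_{C\in\mathcal C}W_C^{\,r}\Big)^{1/r}.$$

The power mean removes the nondifferentiable maximum, and

$$2^{-N/r}\,W\le \mathrm{BLOCS}\le W. \tag{2}$$

Given the block weights, BLOCS is computed by dynamic programming. Let $u^{(a)}_{i,j}$ be the sum of the $a$-th powers of the values of all partial staircases ending at $(i,j)$. Start with $u^{(0)}_{0,0}=1$ and set all other boundary entries to zero. Then

$$u^{(a)}_{i',j'}=\sum_{i<i',\ j<j'}\ \sum_{b=0}^a\binom ab\,u^{(b)}_{i,j}\;w\big((i,i']\times(j,j']\big)^{a-b}, \tag{3}$$

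and $\mathrm{BLOCS}^r=u^{(r)}_{m,n}/u^{(0)}_{m,n}$.

### 2.2 On the Tightness of BLOCS

We first bound the error in terms of $K$ and then determine how large $K$ must be.

#### 2.2.1 Bounding the Relative Error

We use the following case of an inequality of Samson (2000, Theorem 2). Let $B_1,\dots,B_q$ be a finite Markov chain. Let $\Gamma$ be the upper triangular matrix with unit diagonal in which $\Gamma_{ab}$, for $a<b$, is the square root of the largest total variation distance between two conditional laws of $(B_b,\dots,B_q)$ given $B_a$. Let $X=\max_g\sum_a g_a(B_a)$, where the maximum is over a finite family with $0\le g_a\le c$. Then, with $\|\Gamma\|$ the operator norm and $t>0$,

$$\Pr[X\ge \mathbb EX+t]\le\exp\Big(-\frac{t^2}{2c\|\Gamma\|^2(\mathbb EX+t)}\Big). \tag{4}$$

**Lemma 1.** *[Concentration] If the mixing time is at most $\tau$, then for every rectangle $R$ and $t>0$,*

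$$\Pr[X_R\ge w(R)+t]\le \exp\big(-t^2/(18\tau K)\big).$$

*Proof.* Group $H_1,\dots,H_n$ into consecutive groups $B_a$ of $\tau$ states, the last possibly shorter. By Eq. 1, $\Gamma_{ab}\le2^{-(b-a-1)}$ for $a<b$. All row and column sums of $\Gamma$ are at most $3$, so $\|\Gamma\|\le3$.

The variable $X_R$ is the maximum of $\sum_{(i,j)\in A}\mathbb 1[y_i=Z_j]$ over alignments $A\subseteq R$ with at most $K$ pairs. Each group contributes at most $\tau$ to such a sum. If $w(R)+t\le K$, Eq. 4 gives the claim. Otherwise the probability is zero. □

**Lemma 2.** *[Tightness] Every decoder satisfies $W\le\ell$. If its mixing time is at most $\tau$, then*

$$W\ge\Big(1-36\sqrt{\tau\ln N/K}\Big)\,\ell.$$

*Proof.* Common subsequences in the rectangles of a staircase can be concatenated. Hence $\sum_{R\in C}X_R\le L$, and $W\le\ell$.

For the lower bound, put $\eta=12\sqrt{\tau\ln N/K}$. We may assume $\eta<1/3$. We may also assume $K<n$, since otherwise $w(R_0)=\ell$. These assumptions imply $\eta\ge2/N$ and $4^{-\lfloor K/\tau\rfloor}\le N^{-2}$.

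CASE 1: $\ell\ge N^{-2}$.

Let $\mathcal G$ be the event that $X_R\le w(R)+\eta K$ for every $R$. There are at most $N^4$ rectangles, so Lemma 1 gives $\Pr[\mathcal G^c]\le N^4N^{-8}$. Therefore

$$\mathbb E[L\,\mathbb 1_{\mathcal G^c}]\le N^{-3}\le\eta\ell.$$

Suppose that $\mathcal G$ holds and $L>K$. Cut an optimal alignment after every $K$-th match, omitting a cut after its last match. This gives a staircase $C$ with $\lceil L/K\rceil\le 2L/K$ rectangles, each containing at most $K$ of the matches. Thus

$$L\le\sum_{R\in C}X_R\le W+2\eta L.$$

It follows that $L\le\max\{K,W/(1-2\eta)\}$ on $\mathcal G$.

If $W/(1-2\eta)\ge K$, then $\mathbb E[L\mathbb 1_{\mathcal G}]\le W/(1-2\eta)$. Otherwise $L=X_{R_0}$ on $\mathcal G$, and $\mathbb E[L\mathbb 1_{\mathcal G}]\le w(R_0)\le W$. In both situations,

$$W\ge(1-2\eta)(1-\eta)\ell\ge(1-3\eta)\ell.$$

CASE 2: $\ell<N^{-2}$.

Call $j$ a *hit* if $Z_j$ occurs in $\mathbf y$. The probability of at least one hit is $\pi=\Pr[L\ge1]\le\ell$. If $L>K$ and the first hit is at $j$, there must be another hit at time $j+K$ or later. By Eq. 1, the conditional probability of such a hit, given the path through time $j$, is at most $\pi+4^{-\lfloor K/\tau\rfloor}\le2N^{-2}$. Hence

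$$\ell-w(R_0)\le n\Pr[L>K]\le 2n\pi N^{-2}\le\eta\ell.$$

Since $W\ge w(R_0)$, this proves the second case. □

#### 2.2.2 Choosing the Level

Lemma 2 and Eq. 2 give a choice of parameters that depends on the decoder only through $\tau$.

**Corollary 1.** *Let $0<\varepsilon<1$ and*

$$K=\big\lceil(72/\varepsilon)^2\,\tau\ln N\big\rceil,\qquad r=\lceil2N/\varepsilon\rceil. \tag{5}$$

*Then $(1-\varepsilon)\ell\le\mathrm{BLOCS}\le\ell$ for every decoder of mixing time at most $\tau$.*

*Proof.* Lemma 2 and Eq. 2 each lose a factor of at most $1-\varepsilon/2$. □

The logarithm in Eq. 5 is necessary. Take $M$ strings $u_1,\dots,u_M$ of length $2K$, with all tokens distinct, and let $\mathbf y=u_M\cdots u_1$. Let the decoder output $u_1\cdots u_M$, replacing each token by a blank independently with probability $1/2$. Matches from different $u_t$ cannot share an alignment, so $L$ is the maximum of $M$ independent $\mathrm{Bin}(2K,1/2)$ variables. For $2\le M\le e^K$, standard binomial estimates give $\ell=K+\Theta(\sqrt{K\ln M})$.

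On the other hand, $W\le K$. If only one rectangle of a staircase contains possible matches, the cap gives this bound. If several do, all those matches belong to the same $u_t$, and their expected number is at most $K$. Taking $M\ge K$ shows that Lemma 2 has the right order for product decoders.

### 2.3 Computing the Block Weights

Since $K$ must grow like $\log N$, we need an algorithm whose dependence on $K$ is only singly exponential.

For a string $z$, let $T_l(z)$ be the least $i$ with $\mathrm{LCS}(y_1\cdots y_i,z)\ge l$, or $m+1$ if there is none. In particular, $T_0=0$. These are the thresholds of Hunt and Szymanski (1977). Appending a token $a$ updates them by

$$T_l(za)=\min\{T_l(z),\ \mathrm{next}_a(T_{l-1}(z))\}, \tag{6}$$

where $\mathrm{next}_a(i)$ is the first position after $i$ at which $\mathbf y$ has $a$, or $m+1$ if there is none. Write $T(z)=(T_1(z),\dots,T_K(z))$.

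An *orthant* in $\mathbb Z^d$ is a set $\{x:x_l\ge c_l\text{ for all }l\}$, where $c_l=-\infty$ is allowed.

**Lemma 3.** *[Continuations are orthants] For every string $v$ and $1\le k\le K$, there is a set $O$, either empty or an orthant, such that for all $z$,*

$$\mathrm{LCS}(\mathbf y,zv)<k\iff T(z)\in O.$$

*Proof.* Let $U_l$ be the largest $i\in\{0,\dots,m\}$ with $\mathrm{LCS}(y_{i+1}\cdots y_m,v)\ge l$, or $-1$ if there is none. A common subsequence of length $k$ takes $l$ tokens from $z$ and $k-l$ from $v$, for some $0\le l\le k$. For a given $l$, such a subsequence exists exactly when $T_l(z)\le U_{k-l}$. So none exists exactly when $T_l(z)\ge U_{k-l}+1$ for all $0\le l\le k$. The condition for $l=0$ does not depend on $z$, and the others define an orthant. □

It therefore suffices to preserve the probabilities of orthants. There are too many to list, so we express them through a smaller family. The next lemma is a form of the range tree (Bentley, 1980), with the binomial analysis of Monier (1980) and Bringmann et al. (2018). Repeated points of a multiset are treated as distinct elements.

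**Lemma 4.** *Let $X$ be a multiset of $M=2^h$ points in $\mathbb Z^d$, and let $\Phi(h,d)=\sum_{i=0}^d\binom hi$. In polynomial time one can construct a family $\mathcal F$ of subsets of $X$ such that:*

1. *every point belongs to at most $\Phi(h,d)$ members of $\mathcal F$;*
2. *for every orthant $O$, the set $X\cap O$ is a disjoint union of at most $\Phi(h,d)$ members of $\mathcal F$.*

*Proof.* The induction is given in Appendix A. □

**Lemma 5.** *[Halving] Given a multiset $X$ of $M=2^h\ge2$ points in $\mathbb Z^d$, one can find in deterministic polynomial time a submultiset $X'$ of size $M/2$ such that every orthant $O$ satisfies*

$$\left|\frac{|X'\cap O|}{|X'|}-\frac{|X\cap O|}{|X|}\right|\le6^dM^{-1/4}.$$

*Proof.* Write $\Phi=\Phi(h,d)$, and let $v_x\in\{0,1\}^{\mathcal F}$ record the members of $\mathcal F$ that contain $x$. Pair the points arbitrarily. Each pair $x,x'$ satisfies $\|v_x-v_{x'}\|^2\le2\Phi$.

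Process the pairs in order. Add either $v_x-v_{x'}$ or its negative to a running sum, choosing a sign whose inner product with the current sum is nonpositive. This produces signs $\chi(x)\in\{\pm1\}$, opposite within each pair, with

$$\sum_{F\in\mathcal F}\Big(\sum_{x\in F}\chi(x)\Big)^2=\Big\|\sum_x\chi(x)v_x\Big\|^2\le M\Phi.$$

By Lemma 4 and Cauchy–Schwarz, $|\sum_{x\in X\cap O}\chi(x)|\le\Phi\sqrt M$ for every orthant. Keeping the points with $\chi=1$ therefore gives error at most $\Phi/\sqrt M$. Finally,

$$\Phi\le6^d\sum_{i=0}^h\binom hi6^{-i}=6^d(7/6)^h\le6^dM^{1/4}. \qquad\square$$

We now apply halving after each decoding step. No mixing assumption is needed here.

**Theorem 1.** *Given a finite-state decoder, a set $\Omega$ of states, integers $1\le k\le K$ and $0<\delta<1$, one can compute $\Pr[L<k,\ H_n\in\Omega]$ within additive error $\delta$ in deterministic time $2^{O(K)}\,\mathrm{poly}(\text{input size},1/\delta)$.*

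*Proof.* Let $D$ and $M$ be the smallest powers of two with

$$D\ge2nS/\delta,\qquad M\ge(2nS\,6^{K+3}/\delta)^4.$$

Round each row of $P_j$ to a probability vector $\widetilde P_j(s,\cdot)$ whose entries are multiples of $1/D$, with total variation error at most $S/D$.

A *particle* is a pair $(s,T)$ consisting of a decoder state and the threshold vector of some string. We encode it as the point $(T,s,-s)\in\mathbb Z^{K+2}$. Under this encoding, the condition that the state equals $s$ and $T$ lies in a given orthant is again an orthant.

We maintain a multiset $X_j$ of $M$ particles. The multiset $X_0$ consists of copies of $H_0$ paired with the thresholds of the empty string. To obtain $X_j$:

1. Replace each $(s,T)\in X_{j-1}$ by $D$ particles. For each $s'$, exactly $D\widetilde P_j(s,s')$ of them have state $s'$ and thresholds updated with $e_j(s')$ by Eq. 6.
2. Apply Lemma 5 repeatedly until $M$ particles remain.

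The second step changes the frequency of any orthant by at most

$$6^{K+2}\sum_{i\ge1}(2^iM)^{-1/4}\le6^{K+3}M^{-1/4}\le\frac{\delta}{2nS}. \tag{7}$$

For the analysis, define

$$\varphi_j(s,T(z))=\Pr\big[\mathrm{LCS}(\mathbf y,zZ_{j+1}\cdots Z_n)<k,\ H_n\in\Omega\big],$$

where the original chain is started from $s$ at time $j$. By Lemma 3 this depends on $z$ only through $T(z)$. The algorithm never evaluates $\varphi_j$.

Let $a_j$ be the average of $\varphi_j$ over $X_j$. Then $a_0$ is the required probability. Also, $a_n$ is the fraction of final particles with $s\in\Omega$ and $T_k=m+1$, which is what we output.

By the Markov property, the average of $\varphi_j$ after the first step differs from $a_{j-1}$ by at most $S/D\le\delta/(2n)$. For each fixed $s$, conditioning on the future path and applying Lemma 3 writes $\varphi_j(s,\cdot)$ as a combination of orthant indicators, with nonnegative coefficients of total at most one. Summing Eq. 7 over the $S$ states shows that the second step changes the average by at most $\delta/(2n)$.

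Hence $|a_j-a_{j-1}|\le\delta/n$, and $|a_n-a_0|\le\delta$. The running time is polynomial in the input size and $MD$. □

### 2.4 Sequence Level Optimization via BLOCS

We can now prove the main result. Derivatives are taken with respect to the logarithms of the positive transition probabilities, as needed for backpropagation through a log-softmax layer.

**Theorem 2.** *Fix $0<\varepsilon<1$ and $\tau\ge1$, and choose $K$ and $r$ by Eq. 5.*

1. *BLOCS is positive exactly when $\ell>0$, and it is then real-analytic in the transition probabilities.*
2. *Every decoder of mixing time at most $\tau$ satisfies $(1-\varepsilon)\ell\le\mathrm{BLOCS}\le\ell$.*
3. *For $0<\delta<1$, a deterministic algorithm either reports that $\ell=0$, or computes $\ln\mathrm{BLOCS}$ and all its first partial derivatives within additive error $\delta$. Its running time is*
$$N^{O(\tau/\varepsilon^2)}\,\mathrm{poly}(\text{input size},1/\delta).$$

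*In particular, expected LCS has a deterministic polynomial-time approximation scheme for every fixed $\tau$.*

*Proof.* Let $E$ be the event that there is a hit, and let $\pi=\Pr[E]$. Since $\pi\le w(R_0)\le W\le\ell\le n\pi$, Eq. 2 shows that BLOCS and $\ell$ vanish together. Part 1 follows because $\mathrm{BLOCS}^r$ is a polynomial. Part 2 is Corollary 1.

For part 3, the probability $\pi$ may be exponentially small, so we first condition on $E$. Add to the state a bit recording whether a hit has occurred. Backward recursion computes exactly the probability $g_j(s)$ that $E$ holds when the extended state at time $j$ is $s$. In particular it computes $\pi$, and we stop if $\pi=0$. Conditioned on $E$, the extended chain is again a finite-state decoder, with transitions $P_j(s,s')g_j(s')/g_{j-1}(s)$. Rows with zero denominator are never used and may be filled arbitrarily.

Fix a variable $\theta=\ln P_j(s,s')$ of the original decoder, and let $A$ be the event that this transition is used. Define

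$$\bar w(R)=\mathbb E[X_R\mid E],\qquad \bar v(R)=\mathbb E[X_R\mathbb 1_A\mid E].$$

Since $X_R=0$ outside $E$, we have $w(R)=\pi\bar w(R)$ and $\partial w(R)/\partial\theta=\pi\bar v(R)$. Moreover,

$$\bar v(R)=\sum_{k=1}^K\big(\Pr[A\mid E]-\Pr[L_R<k,\ A\mid E]\big),$$

and the same formula with $A$ replaced by the certain event gives $\bar w(R)$. Record $A$ in a second state bit, restrict the reference to the rows of $R$, and blank the outputs outside its columns. Then $\Pr[A\mid E]$ is computed exactly by forward recursion, and Theorem 1 applies to the other terms. We obtain all $\bar w(R)$ and $\bar v(R)$ within any $\delta'$ in time $2^{O(K)}\mathrm{poly}(\text{input size},1/\delta')$. We clip the estimates to $[0,K]$.

Let $G$ be the map from block weights to the power mean in Definition 2. It is homogeneous of degree one, so

$$\ln\mathrm{BLOCS}=\ln\pi+\ln G(\bar w),\qquad \frac{\partial\ln\mathrm{BLOCS}}{\partial\theta}=\sum_R(\partial_R\ln G)(\bar w)\,\bar v(R). \tag{8}$$

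It remains to check that Eq. 8 is stable. The average of $W_C^{r-a}$ is at most $G^{r-a}$ for $a=1,2$. Differentiating the power mean therefore gives

$$0\le\partial_R\ln G\le1/G,\qquad |\partial_R\partial_{R'}\ln G|\le r/G^2.$$

We have $\bar w(R_0)\ge1$. On the convex set of nonnegative weight vectors whose $R_0$ coordinate is at least $1/2$, Eq. 2 gives $G\ge1/4$. Thus $\delta'=\delta/\mathrm{poly}(N,K,r)$ suffices in Eq. 8.

Eq. 3 and its derivatives can be evaluated exactly on the rational estimates in polynomial time. Finally, $2^{O(K)}\mathrm{poly}(r)=N^{O(\tau/\varepsilon^2)}$. □

Following the form of the CALCS loss, define

$$J_{\mathrm{BLOCS}}=-\ln(\mathrm{BLOCS}/m),\qquad J^*=-\ln(\ell/m).$$

Theorem 2 gives

$$J^*\le J_{\mathrm{BLOCS}}\le J^*+\ln\frac1{1-\varepsilon}.$$

This holds simultaneously for all training pairs and all parameter values at which the decoder has mixing time at most $\tau$. Over any family of such decoders, a minimizer of the average BLOCS loss therefore minimizes the average of $J^*$ up to $\ln(1/(1-\varepsilon))$. The algorithm computes the gradient of the surrogate. We do not claim that this gradient is pointwise close to that of $J^*$.

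## 3 Models

### 3.1 Decoders with Bounded Mixing Time

**Non-autoregressive decoders.** A model that predicts positions independently given its input (Gu et al., 2018) is a product decoder. Without blanks, its ROUGE-L score is $2L/N$, so Theorem 2 approximates expected ROUGE-L with relative error $\varepsilon$.

**CTC.** A CTC decoder (Graves et al., 2006) draws frame labels independently, merges consecutive repeats and removes blanks. Taking the last two frame labels as the state gives $\tau=2$.

**Linear-chain conditional random fields.** Suppose the pairwise log-potentials lie in $[-c,c]$, with arbitrary unary potentials. All rows of $P_j$ then dominate $e^{-2c}$ times one common distribution, so $\tau=\lceil2e^{2c}\rceil$ suffices.

Some restriction on the decoder is necessary. Suppose an autoregressive model is available only through next-token queries, and first emits $\lfloor\sqrt n\rfloor$ fair bits that do not occur in the reference. A deterministic procedure making polynomially many queries inspects a vanishing fraction of these prefixes. It cannot distinguish a model that always continues with blanks from one that copies the reference after every uninspected prefix. In particular, applying BLOCS to the table from one greedy decoding pass evaluates the product distribution of that table, which may differ from the model's distribution.

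### 3.2 Arbitrary Lattices

A general lattice can remember a random choice for its whole length, and Lemma 1 then gives no useful bound. Conditioning on states at regular checkpoints restores concentration and yields a weaker guarantee.

**Theorem 3.** *For every finite-state decoder and $0<\varepsilon<1$, the expected LCS can be computed within additive error $\varepsilon n$ in deterministic time $(2S)^{O(\varepsilon^{-2}\log^3N)}\,\mathrm{poly}(\text{input size})$. The same holds for the expected edit distance between the reference and the output with blanks removed.*

*Proof.* Pad with blanks so that $n$ is a power of two. This at most doubles $n$, so it suffices to achieve error $\varepsilon n/2$. Let $b$ be a power of two, chosen below. If $b\ge n$, enumerate all state paths.

Otherwise, for each dyadic time interval $I$ of length at least $b$, let $\sigma_I$ list the states at $b+1$ equally spaced times, including both ends. For each substring $u$ of $\mathbf y$, possibly empty, put

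$$V_I(u,\sigma_I)=\mathbb E[\mathrm{LCS}(u,\mathbf Z_I)\mid\sigma_I].$$

Only values of $\sigma_I$ with positive probability are considered. If $|I|=b$, then $\sigma_I$ determines $\mathbf Z_I$, and we set $\widetilde V_I=V_I$. For a longer interval with halves $I'$ and $I''$, set

$$\widetilde V_I(u,\sigma_I)=\mathbb E\Big[\max_{u=u'u''}\big\{\widetilde V_{I'}(u',\sigma_{I'})+\widetilde V_{I''}(u'',\sigma_{I''})\big\}\ \Big|\ \sigma_I\Big]. \tag{9}$$

All tables can be filled by enumerating at most $S^{2b+1}$ state tuples per entry.

To bound the error, condition on $(\sigma_{I'},\sigma_{I''})$, which determines $\sigma_I$. The $2b$ segments between checkpoints are now independent. The variable $\mathrm{LCS}(u,\mathbf Z_I)$ is the maximum, over at most $m+1$ splits, of

$$\mathrm{LCS}(u',\mathbf Z_{I'})+\mathrm{LCS}(u'',\mathbf Z_{I''}).$$

By the Markov property, this sum has conditional mean $V_{I'}(u',\sigma_{I'})+V_{I''}(u'',\sigma_{I''})$. Changing one segment changes it by at most $|I|/(2b)$. By the bounded differences inequality (McDiarmid, 1989), it is sub-Gaussian with variance proxy $|I|^2/(8b)$. The expected maximum therefore exceeds the maximum of the means by an amount between zero and

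$$|I|\sqrt{\ln(m+1)/(4b)}.$$

The largest error in the table for $I$ is thus at most this quantity plus the largest errors for its two halves. At the root, the error is at most $n\log_2n\sqrt{\ln(m+1)/(4b)}$. A choice $b=O(\varepsilon^{-2}\log^3N)$ makes this at most $\varepsilon n/4$.

Rounding each entry to within $\varepsilon/4$ controls the bit lengths and adds at most $\varepsilon n/4$, since there are fewer than $n$ internal intervals. We output the average of $\widetilde V_I(\mathbf y,\sigma_I)$ over $\sigma_I$ for the root interval $I$.

Edit distance satisfies the same splitting identity with a minimum, and the same bound on differences. The argument applies with the minimum in Eq. 9. □

## 4 Limits of Deterministic Evaluation

We now ask whether Theorem 2 could be exact, or polynomial in $1/\varepsilon$. We use a selection gadget of the kind developed by Abboud et al. (2015) and Bringmann and Künnemann (2015).

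**Lemma 6.** *Let $u_1,\dots,u_M,z$ be strings with $|z|\le d$, and let $a,b$ be new tokens. Put*

$$y^*=u_1\,b^da^d\,u_2\,b^da^d\cdots b^da^d\,u_M,\qquad z^*=a^{(M-1)d}\,z\,b^{(M-1)d}.$$

*Then $\mathrm{LCS}(y^*,z^*)=(M-1)d+\max_t\mathrm{LCS}(u_t,z)$.*

*Proof.* For the lower bound, take all $a$'s before $u_t$, a longest common subsequence of $u_t$ and $z$, and all $b$'s after $u_t$.

Conversely, every common subsequence has the form $a^pvb^q$, with $v$ a subsequence of $z$. Each separator $b^da^d$ supplies at most $d$ of its tokens. If $v$ is taken from a single $u_t$, the bound follows. Otherwise some separator lies between two tokens of $v$ and supplies nothing, so the length is at most $(M-2)d+d$. □

**Theorem 4.**

1. *Computing $\ell$ exactly is #P-hard, even for product decoders in which every position is fixed or is a fair choice between two tokens.*
2. *Consider deterministic algorithms with additive error $\delta$ and running time quasi-polynomial in the input size and $1/\delta$. Such an algorithm exists for $\ell$ on product decoders if and only if one exists for the fraction of words in $\{0,1\}^T$ accepted by a given nondeterministic finite automaton, with $T$ in unary.*

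*Proof.* For part 1, take a DNF formula with $M$ consistent terms on $d$ variables. Encode a uniform assignment $x$ as $z=(1,x_1)\cdots(d,x_d)$. For each term, list in order of $j$ all tokens $(j,c)$ consistent with it. This string has LCS $d$ with $z$ if the term is satisfied, and a smaller LCS otherwise. Add one more string listing, in the same order, all tokens with $j<d$. Its LCS with $z$ is always $d-1$.

Lemma 6 now gives a product decoder with

$$\ell=Md+d-1+\Pr[x\text{ satisfies the formula}].$$

Counting satisfying assignments of a DNF formula is #P-hard (Valiant, 1979).

For part 2, we first encode an automaton with $Q$ states, using the midpoint recursion that Abboud et al. (2016) apply to branching programs. By allowing transitions to depend on time and appending steps that ignore their bit, we may assume that $T$ is a power of two and that there is one initial and one accepting state.

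For every dyadic interval $I$ and pair of states $s,s'$, we construct a fixed string $y_I^{s,s'}$, a string $z_I(x)$ and an integer $c_I$ such that

$$\mathrm{LCS}(y_I^{s,s'},z_I(x))\le c_I,$$

with equality exactly when the automaton can move from $s$ to $s'$ reading $x_I$. Each bit $x_j$ with $j\in I$ determines exactly one position of $z_I$, and all other positions are fixed.

For $I=\{j\}$, let $z_I=(j,x_j)$ and $c_I=1$, and let $y_I^{s,s'}$ list the tokens $(j,c)$ that permit the transition. For a longer interval, use disjoint alphabets for its halves $I'$ and $I''$. Apply Lemma 6 to the $Q$ strings $y_{I'}^{s,t}y_{I''}^{t,s'}$ and to $z=z_{I'}z_{I''}$, with $d=|z|$ and the same two new tokens for all $s,s'$. Because the alphabets are disjoint, the LCS values of the halves add. The required property holds with $c_I=(Q-1)d+c_{I'}+c_{I''}$.

The maximum string length grows by a factor of at most $6Q$ per level. The final strings $y$ and $z$, taken for the initial and accepting states, thus have length at most $2(6Q)^{\log_2T}$. With $c$ the final threshold and $\star$ a new token,

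$$\mathrm{LCS}(y\,\star^{c-1},\ \star^{c-1}z)=\max\{\mathrm{LCS}(y,z),c-1\}=c-1+\mathbb 1[x\text{ is accepted}].$$

This is a reduction of quasi-polynomial size that preserves additive error.

For the converse, round the decoder's probabilities to multiples of $1/D$, where $D$ is the smallest power of two with $D\ge2n^2S/\delta$. This changes $\ell$ by at most $\delta/2$. The output is now a function of $n\log_2D$ fair bits. An automaton of polynomial size recognizes the event $L\ge k$ by guessing an alignment. It stores the time, the decoder state, the bits of the current step, the last matched reference position and the number of matches. Estimating each term of $\ell=\sum_{k=1}^n\Pr[L\ge k]$ within $\delta/(2n)$ completes the reduction. □

A deterministic scheme for $\ell$ that is polynomial in $1/\varepsilon$ would therefore give a deterministic quasi-polynomial algorithm for the automaton problem. Randomized approximation schemes for that problem are known (Arenas et al., 2021), but we know of no such deterministic algorithm.

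## 5 Related Work

**Differentiable Sequence-Level Objectives.** The idea of a deterministic LCS surrogate, and the logarithmic form of its loss, come from Yavuz et al. (2018). Zhukov and Kretov (2017) derive a differentiable lower bound for expected BLEU. Cuturi and Blondel (2017) and Mensch and Blondel (2018) smooth the optimum of a dynamic program, as our power mean does. Smoothing alone does not control the gap between an expected maximum and a maximum of expectations. Lemma 2 bounds that gap.

**Expected Alignment Scores.** Calvo-Zaragoza et al. (2016) give an exact exponential algorithm and a randomized approximation scheme for the expected edit distance from a string to a probabilistic automaton. Xu et al. (2011) use an approximate recursion on speech lattices. Combining a block decomposition with concentration goes back, for LCS, to the convergence analysis of Alexander (1994) for i.i.d. strings. Bilardi and Schimd (2022) give related bounds for edit distance. Lemma 2 adapts this idea by sizing blocks by their number of matches, which gives a relative bound for arbitrary position-dependent probabilities. Its blocks may be as long as the whole input, so they cannot be evaluated by enumeration. Fast approximation schemes for two explicit strings, such as those of Mao and Rubinstein (2026), address a different problem.

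**Deterministic Sampling and Counting.** Repeated halving is a standard way to construct geometric approximations (Chazelle and Matoušek, 1996), and it has been applied to boxes by Suri et al. (2006) and Phillips (2008). The general constructions take time $\delta^{-O(d)}$ in dimension $d$, which is quasi-polynomial in our setting. Lemma 5 combines halving with the range-tree bound whose singly exponential behavior was emphasized by Bringmann et al. (2018). Deterministic selection of particles appears in sequential kernel herding (Lacoste-Julien et al., 2015). Compression of a one-dimensional state underlies deterministic counting for knapsack (Gopalan et al., 2011). Lemma 3 is what makes such compression applicable to LCS. In a similar spirit to Theorem 2, Meka (2015) gives a deterministic approximation scheme for the expected supremum of an explicitly listed Gaussian process, by different methods.

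## 6 Conclusion and Future Work

For product decoders, CTC and other finite-state decoders of bounded mixing time, expected LCS has a smooth surrogate of any fixed relative accuracy that can be evaluated and differentiated in deterministic polynomial time. The guarantee holds for all output distributions in these families, and exact evaluation is #P-hard.

Three questions remain. We do not know whether the degree of the polynomial can be made independent of $\varepsilon$. For arbitrary lattices we obtain only additive error in quasi-polynomial time. Finally, it remains to be tested whether small levels $K$ give useful training objectives in practice.

## A Proof of Lemma 4

*Proof.* We construct a family $\mathcal F(X,d)$ for orthants that constrain only the first $d$ coordinates, by induction on $h$.

**Base Case:** $h=0$ or $d=0$. Take $\mathcal F(X,d)=\{X\}$. Every such orthant meets $X$ in the empty set or in all of $X$, and $\Phi(h,d)=1$.

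**Inductive Step:** Sort $X$ by coordinate $d$, breaking ties arbitrarily. Let $X^-$ and $X^+$ be its lower and upper halves, and set

$$\mathcal F(X,d)=\mathcal F(X^-,d)\cup\mathcal F(X^+,d)\cup\mathcal F(X^+,d-1).$$

Every point belongs to at most $\Phi(h-1,d)+\Phi(h-1,d-1)=\Phi(h,d)$ members. This proves the first property.

Let $O$ be an orthant whose last constraint is $x_d\ge c_d$. If no point of $X^-$ satisfies this constraint, then $X\cap O=X^+\cap O$, which is a disjoint union of at most $\Phi(h-1,d)$ members.

Otherwise every point of $X^+$ satisfies the constraint. We decompose $X^-\cap O$ using $\mathcal F(X^-,d)$, and $X^+\cap O$ using $\mathcal F(X^+,d-1)$. This takes at most $\Phi(h-1,d)+\Phi(h-1,d-1)=\Phi(h,d)$ disjoint members and proves the second property.

The construction makes at most three recursive calls on inputs of half the size, so it runs in polynomial time. □
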